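# Global Convergence of Gradient-based MAML in LQR

Claude

*Autonomous unpublished manuscript*

## I. Abstract

This paper studies Model-agnostic Meta-learning (MAML) on linear quadratic regulator (LQR) tasks with common dynamics and arbitrary cost matrices. In this setting Musavi and Dullerud proved that an $\epsilon$-stationary point is found in $\mathcal O(1/\epsilon^2)$ iterations, and they left global convergence open. We show that, below an explicit threshold on the inner step-size, the MAML objective is gradient dominated on a sublevel set containing the initial gain. The algorithm then keeps the system stable and converges to the exact minimizer, reaching accuracy $\epsilon$ in $\mathcal O(\log(1/\epsilon))$ iterations. The tasks need not be close, no heterogeneity bias remains, and any number of inner steps is allowed. For one inner step, the threshold is optimal in the worst case up to an absolute constant, and the limit is optimal among all gains covered by the earlier theorem.

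## II. Introduction

Meta-learning uses a family of related tasks to prepare for a new one. MAML [1] does this by searching for a parameter that performs well after a few task-specific gradient steps. On LQR tasks the resulting objective is non-convex, and it is finite only while every adapted gain stabilizes the plant.

Musavi and Dullerud [2] considered LQR tasks that share their dynamics and differ in their costs. They proved stability and an $\mathcal O(1/\epsilon^2)$ rate to a stationary point, and asked whether global convergence can be obtained. That question is the subject of this paper.

For general non-convex losses, stationarity guarantees appear in [3], [4], and global guarantees are known for strongly convex losses [5], [6]. For LQR, Molybog and Lavaei [7] proved optimality of local minimizers for a single task with a small inner step-size. They also obtained approximate optimality for nearly equal tasks and displayed spurious minima numerically. The closest work is by Toso, Zhan, Anderson and Wang [8], extended in [9]. It permits different dynamics and gives a linear rate, but it requires small heterogeneity and only reaches a neighborhood of the task optima whose size depends on that heterogeneity. Zeroth-order and Moreau-envelope variants are studied in [10], [11]. Without adaptation, the bias was removed for the average cost of sufficiently similar systems in [12], [13].

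We prove linear convergence to the exact minimizer of the MAML objective for arbitrarily different costs (Theorem 1). The result persists under small differences in the dynamics (Corollary 1). A step-size schedule makes the admissible inner step-size independent of the initial gain (Theorem 2). Finally, we show that the threshold is sharp, that the step-size condition of [2] does not by itself give optimality, and that some restriction on the competing gains is necessary (Theorem 3).

We start from the known fact that an average of LQR costs with common dynamics is again an LQR cost; see [14]. Treating the MAML objective as a perturbation of the average loss goes back to [3], [5]. Handling large and small gradients separately is in the spirit of [6], [12]. A compactness argument along these lines would only give an unspecified threshold. We obtain the sharp one by bounding a closed-loop $\mathcal H_\infty$ norm by the policy gradient and applying Cauchy estimates to the whole inner loop.

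## III. Preliminaries and Problem Statement

### A. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The transpose, conjugate transpose and spectral radius of $Y$ are $Y^T$, $Y^H$ and $\mathrm{rad}(Y)$. The matrix $[Y_1;Y_2]$ has $Y_1$ stacked above $Y_2$.

For a matrix function $f(z)=\sum_k f_kz^{-k}$ on the unit circle, let $\|f\|_\infty=\max_{|z|=1}\|f(z)\|$ and $\|f\|_2^2=\sum_k\|f_k\|_F^2$. Parseval's identity gives $\|fg\|_2\le\|f\|_\infty\|g\|_2$.

### B. Standard LQR Problem

Consider $x_{t+1}=Ax_t+Bu_t$ with $u_t=-Wx_t$ and $\Sigma_0=\mathbb E[x_0x_0^T]\succ0$. Let $A_W=A-BW$, and assume that $\mathcal S=\{W\in\mathbb R^{m\times n}:\mathrm{rad}(A_W)<1\}$ is nonempty. For $Q,R\succ0$ and $W\in\mathcal S$, the cost is $C(W)=\mathrm{tr}(P_W\Sigma_0)$, where
$$P_W=Q+W^TRW+A_W^TP_WA_W,\qquad \Sigma_W=\Sigma_0+A_W\Sigma_WA_W^T .$$
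Put $M_W=R+B^TP_WB$, $E_W=RW-B^TP_WA_W$, and
$$q=\sigma_{\min}(Q),\quad r=\sigma_{\min}(R),\quad \mu=\sigma_{\min}(\Sigma_0),\quad b=\|B\|.$$
We use the following facts from [15], [16].

- **Gradient.** $\nabla C(W)=2E_W\Sigma_W$. The unique minimizer $W^*$ satisfies $E_{W^*}=0$. We write $C^*$, $M_*$, $\Sigma_*$ for the values at $W^*$.
- **Cost difference.** For $W,U\in\mathcal S$ and $Y=U-W$,
$$C(U)-C(W)=2\,\mathrm{tr}(\Sigma_UY^TE_W)+\mathrm{tr}(\Sigma_UY^TM_WY).\tag{1}$$
- **Bounds.** $qI\preceq P_W\preceq (C(W)/\mu)I$, $\Sigma_W\succeq\mu I$, and $\mathrm{tr}\,\Sigma_W\le C(W)/q$. In particular $C^*\ge q\mu$.
- **Sublevel sets.** The set $\mathcal S_J=\{W\in\mathcal S:C(W)\le J\}$ is compact.

### C. MAML

Take finitely many task costs $C_i$ with weights $p_i>0$ that sum to one. With $N\ge1$ inner steps of size $\eta$, the adapted gains and the MAML objective are
$$U_i^0=W,\qquad U_i^{k+1}=U_i^k-\eta\nabla C_i(U_i^k),\qquad F(W)=\sum_ip_i\,C_i(U_i^N).$$
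The objective of [2] is the case $N=1$.

### D. Problem Statement

**Definition 1.** An LQR task is a tuple $(A_i,B_i,Q_i,R_i)$ with $Q_i,R_i\succ0$, and $C_i$ is its cost. A gain $W$ is *MAML-stabilizing* if, for every $i$, all of $U_i^0,\dots,U_i^N$ stabilize $(A_i,B_i)$.

**Algorithm 1** (gradient-based MAML). Given $W_0$, repeat for $j=0,1,\dots$:

1. Choose the step-sizes $\eta,\beta>0$.
2. For each task, compute $U_i^0,\dots,U_i^N$ starting from $W_j$.
3. Set $W_{j+1}=W_j-\beta\nabla F(W_j)$.

We want the iterates to remain MAML-stabilizing and to converge to a minimizer of $F$.

## IV. Global Convergence Analysis for the Multi-task LQR Problem

We state the assumption, three lemmas and the step-size condition, and then the theorems. All proofs are in the appendices.

**Assumption 1.** As in [2], the tasks share $A$, $B$ and $\Sigma_0$.

From now on $Q=\sum_ip_iQ_i$ and $R=\sum_ip_iR_i$. The LQR cost is linear in the cost matrices, so $C=\sum_ip_iC_i$ is the LQR cost of $(A,B,Q,R)$. The notation of Section III-B refers to this mean task.

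Let $\kappa$ be the smallest number such that $Q_i\preceq\kappa Q$ and $R_i\preceq\kappa R$ for all $i$. This imposes no restriction, since $1\le\kappa\le1/\min_ip_i$ always holds. For a level $J\ge C^*$ define
$$h=\frac{J}{q\mu},\qquad \omega=\|R\|+\frac{b^2J}{\mu},\qquad \Lambda(J)=\mu h^2\omega,\qquad \lambda=\frac{r\mu^2}{\|\Sigma_*\|}.$$
Then $h\ge1$ and $\lambda\le r\mu\le\Lambda(J)$. For $W\in\mathcal S$ let
$$T_W(z)=(zI-A_W)^{-1},\qquad Z_W=\big[\,Q^{1/2}T_WB\,;\ R^{1/2}(I-WT_WB)\,\big],$$
$$\gamma(W)=\frac{\|M_W^{-1/2}\nabla C(W)\|_F}{\mu\sqrt q}.$$
Here $Z_W$ is the transfer function from an input disturbance to the penalized output, and $\gamma$ is a normalized gradient norm. The first lemma says that the closed loop can be sensitive only where the gradient is large.

**Lemma 1.** For $W\in\mathcal S_J$ and $\gamma=\gamma(W)$, put
$$\nu=\min\{1+\gamma,\ 2\sqrt h\},\qquad \xi=\min\{1+2\gamma/\sqrt h,\ 4h\}.$$
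Then $\|Z_WM_W^{-1/2}\|_\infty\le\nu$, $\ \|Z_W\|_\infty^2\le\omega\xi$, and $\nu\xi\le1+5\gamma$.

The second lemma describes the mean cost inside and outside the ellipsoid
$$\mathcal E=\big\{W:\ \|M_*^{1/2}(W-W^*)\Sigma_*^{1/2}\|_F\le\sqrt{q\mu}/8\big\}.$$

**Lemma 2.**

(a) $\mathcal E\subset\mathcal S_{2C^*}$, and $\nabla^2C(W)[Y,Y]\ge\frac43\mu\|M_*^{1/2}Y\|_F^2$ on $\mathcal E$.

(b) $\gamma(W)>1/5$ on $\mathcal S\setminus\mathcal E$.

(c) $C(W)-C^*\le\frac14q\|\Sigma_*\|\gamma(W)^2$ on $\mathcal S$.

**Condition 1** (at level $J$). The step-sizes satisfy
$$\kappa N\eta\,\Lambda(J)\le2^{-16},\qquad \beta\,\Lambda(J)\le2^{-8}.$$

**Lemma 3.** Let $J\ge3C^*$, let $\eta$ satisfy Condition 1, and put $\Phi=F-C$. Every $W\in\mathcal S_J$ is MAML-stabilizing and satisfies:

- **(P1)** $|\Phi(W)|\le C(W)/100$.
- **(P2)** $|\Phi(W)|\le q\mu(1+2\gamma(W))/500$. If $W\in\mathcal E$, then $|\Phi(W)|\le q\mu/500$.
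- **(P3)** $\|M_W^{-1/2}\nabla\Phi(W)\|_F\le\mu\sqrt q\,(1+5\gamma(W))/80$.
- **(P4)** If $W\in\mathcal E$, then $|\nabla^2\Phi(W)[Y,Y]|\le\frac13\mu\|M_*^{1/2}Y\|_F^2$.
- **(P5)** $|\nabla^2F(W)[Y,Y]|\le256\,\Lambda(J)\|Y\|_F^2$.

To compare the limit with gains outside $\mathcal S_J$, define
$$\mathcal A_\eta=\big\{W\in\mathcal S:\ 4b\,C_i(W)\,\eta\|\nabla C_i(W)\|\le\mu\,\sigma_{\min}(Q_i)\ \text{ for all }i\big\}.$$
Lemma 1 and Condition 1 of [2] each require this inequality with an extra factor $\|A_W\|+1$ on the left. So $\mathcal A_\eta$ contains every gain at which [2] allows the step-size $\eta$.

**Theorem 1.** Let Assumption 1 hold. Take any $W_0\in\mathcal S$, any $J\ge3C(W_0)$, and constant step-sizes satisfying Condition 1 at level $J$.

(i) $F$ has exactly one stationary point $W_\eta$ in $\mathcal S_J$. It is the unique minimizer of $F$ on $\mathcal S_J$, and
$$\|\nabla F(W)\|_F^2\ge2\lambda\big(F(W)-F(W_\eta)\big)\qquad\text{for all }W\in\mathcal S_J .$$

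(ii) The iterates of Algorithm 1 stay in $\mathcal S_J$, are MAML-stabilizing, and converge to $W_\eta$. With $\Delta=F(W_0)-F(W_\eta)$,
$$F(W_j)-F(W_\eta)\le(1-\beta\lambda)^j\Delta,\qquad \|\nabla F(W_j)\|_F^2\le\frac{2\Delta}{\beta}(1-\beta\lambda)^j .$$

(iii) If $N=1$, then $W_\eta$ is the unique minimizer of $F$ on $\mathcal S_J\cup\mathcal A_\eta$.

With the largest permitted $\beta$, the optimality gap is at most $\epsilon$ once $j\ge256(\Lambda(J)/\lambda)\log(\Delta/\epsilon)$. The contraction factor depends only on the mean task and on $J$. Heterogeneity enters only through the factor $\kappa$ in the bound on $\eta$. We have not tried to optimize the absolute constants.

The absence of a bias does not rely on exact equality of the dynamics.

**Corollary 1.** Fix the tasks, $N$ and $J$ as in Theorem 1. There is $\varepsilon_0>0$ such that (i) and (ii) still hold when each task is given dynamics $(A_i,B_i)$ with $\|A_i-A\|+\|B_i-B\|\le\varepsilon_0$. Here $F$ is formed from the perturbed tasks, while $C$, $\mathcal S_J$, $\Lambda$ and $\lambda$ are unchanged.

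In one experiment of [2], $\eta$ is increased as the iterate moves away from the stability boundary. The next theorem gives a schedule of this kind with a guarantee.

**Theorem 2.** Let Assumption 1 hold. Fix a target $\eta$ with $\kappa N\eta\,\Lambda(9C^*)\le2^{-16}$, and let $F$ and $W_\eta$ correspond to it. Start from any $W_0\in\mathcal S$, with $J_0=3C(W_0)$. For $j\ge1$ set $J_j=3C(W_j)$ if $C(W_j)\le J_{j-1}/6$, and $J_j=J_{j-1}$ otherwise. Run Algorithm 1 with
$$\eta_j=\min\Big\{\eta,\ \frac{2^{-16}}{\kappa N\Lambda(J_j)}\Big\},\qquad\beta_j=\frac{2^{-8}}{\Lambda(J_j)}.$$
Then every outer and inner iterate is stabilizing. Moreover, there is $j_0\le1024\,\Lambda(J_0)/\lambda$ such that, for all $j\ge j_0$, we have $\eta_j=\eta$ and
$$F(W_j)-F(W_\eta)\le3C^*\Big(1-\frac{\lambda}{256\,\Lambda(9C^*)}\Big)^{j-j_0}.$$

The initial gain therefore affects only an additive term in the iteration count.

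## V. Sharpness Results

Three examples, analyzed in Appendix E, show how far Theorem 1 can be pushed. The second concerns the condition that [2] places on $\eta$ at the current gain. It requires, for some $\alpha\in(0,1)$ and all $i$,
$$\eta\big(4\|\nabla^2C_i\|+2\rho_i\delta_i\big)<1,\qquad \eta\big(\alpha\delta\ell_i+\|\nabla C_i\|\big)<(1-\alpha)\delta.\tag{2}$$
Here $\delta_i=\mu\sigma_{\min}(Q_i)/\big(4bC_i(W)(\|A_W\|+1)\big)$ and $\delta=\min_i\delta_i$. The numbers $\ell_i$ and $\rho_i$ are local Lipschitz constants of $\nabla C_i$ and $\nabla^2C_i$. We take the best such constants on the ball of radius $\delta_i$.

**Theorem 3.** Let $N=1$. Each of the following occurs for two tasks satisfying Assumption 1.

(a) *The threshold is sharp.* For every $\kappa>1$ and $c\ge2$ there are scalar tasks with that value of $\kappa$, a step-size with $\kappa\eta\Lambda(3c)\le27$, and a MAML-stabilizing $W_0$ with $C(W_0)=c$, for which the following holds. For all sufficiently small $\beta$, Algorithm 1 converges to a point $\hat W$ with $F(\hat W)>F(W^*)$.

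(b) *Condition (2) does not imply optimality.* There are tasks with $\kappa\le3/2$, a step-size $\eta$, and a stationary point $\hat W$ of $F$ at which (2) holds and $\nabla^2F$ has a negative eigenvalue. For small $\beta$, Algorithm 1 converges to $\hat W$ from a two-dimensional set of initial gains.

(c) *The competing gains must be restricted.* There is a fixed pair of scalar tasks such that, for all sufficiently small $\eta$, some MAML-stabilizing $W$ has $F(W)<F(W_\eta)-1/10$.

By (a), the constant $2^{-16}$ in Condition 1 cannot be replaced by $27$. In particular, the order $1/(\kappa\,C(W_0)^3)$ for a constant inner step-size cannot be improved. By (c), no smallness condition on $\eta$ extends Theorem 1(iii) to all MAML-stabilizing gains.

## VI. Conclusion and Future Work

For LQR tasks with common dynamics and arbitrary costs, MAML converges linearly and without bias once the inner step-size is below an explicit threshold. For one inner step this threshold has the optimal worst-case order. We do not claim that its dependence on $N$ is optimal, and Corollary 1 does not quantify $\varepsilon_0$. The analysis also uses exact derivatives, so a model-free version remains to be developed.

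## Appendix A

This part collects the frequency-domain estimates. Fix $W\in\mathcal S$ and drop the subscript $W$ from $T,Z,P,M,E,\Sigma$. A standard Lyapunov argument gives
$$\|\Sigma^{-1}T\|_\infty\le2/\mu.\tag{3}$$
Indeed, for $|z|=1$ let $y=T(z)^Hv$, so that $A_W^Ty=\bar zy-v$. Then
$$\mu|y|^2\le y^H\Sigma_0y=y^H\Sigma y-(\bar zy-v)^H\Sigma(\bar zy-v)\le2|y|\,|\Sigma v|.$$
Hence $\|T^H\Sigma^{-1}\|\le2/\mu$, which is (3).

**Proof of Lemma 1.** For a complex vector $w$ put $x=T(z)Bw$, so that $zx=A_Wx+Bw$. Since $|z|=1$,
$$x^H(Q+W^TRW)x=x^HPx-(A_Wx)^HP(A_Wx)=w^HB^TPBw+2\,\mathrm{Re}\,w^HB^TPA_Wx .$$
Substituting into $|Zw|^2=x^HQx+(w-Wx)^HR(w-Wx)$ gives
$$|Zw|^2=|M^{1/2}w|^2-2\,\mathrm{Re}\,w^HEx.\tag{4}$$
For $E=0$ this is the discrete-time form of Kalman's return-difference identity [17]. We bound the last term in two ways.

First, $ET=\frac12\nabla C\,\Sigma^{-1}T$, so (3) gives
$$|w^HEx|\le\gamma\,|M^{1/2}w|\,\sqrt q\,|Bw|.$$
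Because $M\succeq qB^TB$, we have $\sqrt q|Bw|\le|M^{1/2}w|$. Thus $\|ZM^{-1/2}\|_\infty^2\le1+2\gamma\le(1+\gamma)^2$. Using $\|M\|\le\omega$ and $qb^2\le\omega/h$ instead gives $\|Z\|_\infty^2\le\omega(1+2\gamma/\sqrt h)$.

Second, apply Cauchy–Schwarz to $w^HEx=w^HRWx-w^HB^TPA_Wx$:
$$|w^HEx|\le|M^{1/2}w|\,\big(x^H(P-Q)x\big)^{1/2}\le\sqrt{h-1}\,|M^{1/2}w|\,|Zw|.$$
The last step uses $P-Q\preceq q(h-1)I$ and $\sqrt q|x|\le|Zw|$. Solving the resulting quadratic inequality in (4) gives $\|ZM^{-1/2}\|_\infty\le\sqrt{h-1}+\sqrt h\le2\sqrt h$. Hence also $\|Z\|_\infty^2\le4h\omega$.

Finally, $\nu\xi\le\nu+2\gamma\nu/\sqrt h\le(1+\gamma)+4\gamma$. ∎

We now allow complex gains. For complex $U$ with $\mathrm{rad}(A_U)<1$ define
$$X(U)=[\,Q^{1/2};\,-R^{1/2}U\,]\,T_U\Sigma_0^{1/2}.$$
For real $U$ we have $C(U)=\|X(U)\|_2^2$. We measure complex perturbations of $W$ in the norm $|Y|_W=\|Z_WY\|_\infty/\sqrt q$.

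**Lemma 4.** If $t=|Y|_W<1$, then $U=W+Y$ is stabilizing and
$$X(U)=X(W)-ZY(I+TBY)^{-1}T\Sigma_0^{1/2}.\tag{5}$$
Moreover, for every complex direction $Y'$,
$$\|X(U)\|_2\le\frac{\sqrt{C(W)}}{1-t},\qquad \|\mathrm dX(U)[Y']\|_2\le\frac{\sqrt{C(W)}}{(1-t)^2}\,|Y'|_W .$$

**Proof.** The top block of $Z$ shows that $\|TBY\|_\infty\le t$. Hence $zI-A_W+sBY=(zI-A_W)(I+sTBY)$ is invertible for $|z|=1$ and $s\in[0,1]$. No eigenvalue crosses the unit circle as $s$ varies, so $U$ is stabilizing.

Also $T_U=(I+TBY)^{-1}T=T-TBYT_U$. Substituting this into the two blocks of $X(U)$ gives (5). Differentiating (5) gives
$$\mathrm dX(U)[Y']=-\big(ZY'-ZY(I+TBY)^{-1}TBY'\big)(I+TBY)^{-1}T\Sigma_0^{1/2}.$$
Both bounds now follow from $\|T\Sigma_0^{1/2}\|_2^2=\mathrm{tr}\,\Sigma\le C(W)/q$. ∎

## Appendix B

**Proof of Lemma 2.** Put
$$D=M_*^{1/2}(W-W^*)/\sqrt q,\qquad G=\sqrt q\,T_{W^*}BM_*^{-1/2},\qquad T_0=T_{W^*}\Sigma_0^{1/2}.$$
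Since $\gamma(W^*)=0$, Lemma 1 gives $\|G\|_\infty\le1$ and $|W-W^*|_{W^*}\le\|D\|$.

Let $d=\|DT_0\|_2/\sqrt\mu=\|D\Sigma_*^{1/2}\|_F/\sqrt\mu$. Then $\mathcal E=\{d\le1/8\}$ and $\|D\|_F\le d$. Consequently
$$|W-W^*|_{W^*}\le\|D\|\le1/8\qquad\text{on }\mathcal E,\tag{6}$$
and $\mathcal E\subset\mathcal S$ by Lemma 4.

For any $W\in\mathcal S$ let $V=DT_W\Sigma_0^{1/2}$ and $e=\|V\|_2/\sqrt\mu$. Identity (1), based at $W^*$, gives
$$C(W)-C^*=q\|V\|_2^2=q\mu e^2.\tag{7}$$
The resolvent identity gives
$$T_0=T_W\Sigma_0^{1/2}+GV,\qquad\text{and so}\qquad (I+DG)V=DT_0.\tag{8}$$
The coefficient of $z^{-1}$ in $V$ is $D\Sigma_0^{1/2}$, so $\|D\|_F\le e$. By (8), $|d-e|\le\|D\|e$.

*(a)* On $\mathcal E$ we get $e\le1/8+e/8$, so $e\le1/7$. Hence $C(W)\le C^*+q\mu/49\le2C^*$.

Differentiate (8) twice along a real direction $Y$, writing $D'=M_*^{1/2}Y/\sqrt q$. This gives $(I+DG)V''=-2D'GV'$, so $\|V''\|_2\le\frac{16}7\|D'\|\|V'\|_2$. The coefficient of $z^{-1}$ in $V'$ shows that $\sqrt\mu\|D'\|_F\le\|V'\|_2$. Since $\|V\|_2\le\sqrt\mu/7$, identity (7) yields
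$$\nabla^2C[Y,Y]\ge2q\big(\|V'\|_2^2-\|V\|_2\|V''\|_2\big)\ge2q\Big(1-\frac{16}{49}\Big)\|V'\|_2^2\ge\frac43\mu\|M_*^{1/2}Y\|_F^2 .$$

*(c)* Take $U=W^*$ in (1) and complete the square, as in [15]. This gives $C(W)-C^*\le\|M_W^{-1/2}E_W\Sigma_*^{1/2}\|_F^2$. With $E_W=\frac12\nabla C(W)\Sigma_W^{-1}$ and (7), we obtain
$$e\le\tfrac12\gamma\sqrt\mu\,\|\Sigma_*^{1/2}\Sigma_W^{-1}\|.\tag{9}$$
Now (c) follows from $\|\Sigma_W^{-1}\|\le1/\mu$.

*(b)* For a real vector $v$, the first identity in (8) gives
$$|\Sigma_*^{1/2}v|=\|v^TT_0\|_2\le|\Sigma_W^{1/2}v|+\sqrt\mu\,e\,|v|.$$
Therefore $\|\Sigma_*^{1/2}\Sigma_W^{-1}\|\le(1+e)/\sqrt\mu$, and (9) becomes $e\le\gamma(1+e)/2$. If $\gamma\le1/5$, then $e\le1/9$. In that case $d\le e+e^2\le10/81<1/8$, so $W\in\mathcal E$. ∎

## Appendix C

**Proof of Lemma 3.** We bound $\Phi$ on a complex ball and then apply Cauchy's estimates.

*Holomorphic extension.* Let $K_i=\mathrm{diag}(Q_i^{1/2}Q^{-1/2},R_i^{1/2}R^{-1/2})$ and $X_i=K_iX$. Then $\|K_i\|^2\le\kappa$ and $\sum_ip_iK_i^TK_i=I$. Thus
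$$\sum_ip_i\|X_i(U)\|_2^2=\|X(U)\|_2^2.\tag{10}$$
The symmetric bilinear form $(f,g)=\sum_k\mathrm{tr}(f_k^Tg_k)$ satisfies $|(f,g)|\le\|f\|_2\|g\|_2$. The formula $C_i(U)=(X_i(U),X_i(U))$ extends $C_i$ holomorphically to the complex stabilizing gains. We interpret $\nabla C_i$ as the matrix of complex partial derivatives. The inner loop and $F$ are then holomorphic wherever all inner iterates are stabilizing.

Fix $W\in\mathcal S_J$, with $\gamma,\nu,\xi$ as in Lemma 1. Let $\mathcal B_t=\{U:|U-W|_W\le t\}$, a convex set of complex gains. Lemma 1 gives
$$|Y|_W\le\sqrt{\omega\xi/q}\,\|Y\|_F,\qquad |Y|_W\le\nu\|M_W^{1/2}Y\|_F/\sqrt q.\tag{11}$$
Put $a=4\sqrt{\kappa J\omega\xi/q}$. By Lemma 4 and (11), on $\mathcal B_{1/2}$ we have
$$\|\mathrm dX_i(U)[Y]\|_2\le a\|Y\|_F,\qquad\text{and hence}\qquad \|\nabla C_i(U)\|_F\le2a\|X_i(U)\|_2.\tag{12}$$
Condition 1 gives
$$\vartheta:=N\eta a^2=16\,\kappa N\eta\Lambda(J)\,\frac\xi h\le2^{-12}\frac\xi h\le2^{-10}.$$

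*The inner loop stays in $\mathcal B_{1/2}$.* Start at $U_i^0=U\in\mathcal B_{1/4}$ and write $x_k=\|X_i(U_i^k)\|_2$. Lemma 4 gives $x_0\le\frac43\sqrt{\kappa J}$.

Suppose that $U_i^0,\dots,U_i^k\in\mathcal B_{1/2}$ for some $k<N$. For $l<k$, (12) and convexity give
$$\|X_i(U_i^{l+1})-X_i(U_i^l)\|_2\le2\eta a^2x_l.\tag{13}$$
So $x_l\le(1+2\eta a^2)^lx_0\le\exp(2\vartheta)x_0$ for $l\le k$. Summing the steps and using (11) and (12),
$$|U_i^{k+1}-U|_W\le\sqrt{\omega\xi/q}\cdot2N\eta a\exp(2\vartheta)\cdot\tfrac43\sqrt{\kappa J}=\tfrac23\vartheta\exp(2\vartheta)<\tfrac14 .$$
By induction, all inner iterates lie in $\mathcal B_{1/2}$ and are stabilizing. In particular, $W$ is MAML-stabilizing.

*Size of $\Phi$.* Summing (13) gives $\|X_i(U_i^N)-X_i(U)\|_2\le(\exp(2\vartheta)-1)x_0$. By the difference-of-squares identity for the bilinear form,
$$|C_i(U_i^N)-C_i(U)|\le(\exp(4\vartheta)-1)x_0^2\le4.5\,\vartheta x_0^2 .$$
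Average over the tasks using (10), and recall that $\|X(U)\|_2^2\le\frac{16}9J$. On $\mathcal B_{1/4}$ we obtain
$$|\Phi(U)|\le4.5\,\vartheta\|X(U)\|_2^2\le8\vartheta J\le2^{-9}q\mu\,\xi,\qquad |F(U)|\le1.8\,J.\tag{14}$$

*The five estimates.* If $f$ is holomorphic and $|f|\le H$ on a ball of radius $t$ in some norm, then Cauchy's estimates at the center read $|\mathrm df[Y]|\le H|Y|/t$ and $|\mathrm d^2f[Y,Y]|\le2H|Y|^2/t^2$. We combine them with (11) and (14).

- **(P1)** At $U=W$ we get $|\Phi(W)|\le4.5\cdot2^{-10}C(W)\le C(W)/200$.
- **(P2)** We have $|\Phi(W)|\le q\mu(1+2\gamma)/512$. For the ball centered at $W^*$ we have $\nu=\xi=1$, so (6) gives $|\Phi|\le q\mu/512$ on $\mathcal E$.
- **(P3)** Using $\nu\xi\le1+5\gamma$,
$$|\mathrm d\Phi(W)[Y]|\le2^{-7}q\mu\xi|Y|_W\le\frac{\mu\sqrt q\,(1+5\gamma)}{128}\|M_W^{1/2}Y\|_F .$$
- **(P4)** By (6), the $|\cdot|_{W^*}$-ball of radius $1/8$ about a point of $\mathcal E$ lies in the ball of radius $1/4$ about $W^*$. Hence $|\nabla^2\Phi[Y,Y]|\le128\cdot2^{-9}q\mu|Y|_{W^*}^2\le\frac14\mu\|M_*^{1/2}Y\|_F^2$.
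- **(P5)** We have $|\nabla^2F(W)[Y,Y]|\le32\cdot1.8J\cdot(4h\omega/q)\|Y\|_F^2\le231\,\Lambda(J)\|Y\|_F^2$.

Each constant is strictly better than the one stated in the lemma. ∎

## Appendix D

**Proof of Theorem 1(i).** By (P1), a minimizer of $F$ on the compact set $\mathcal S_J$ has $C\le\frac{1.01}{0.99}C^*<J$. It is therefore an interior point, and so it is stationary.

On $\mathcal S_J\setminus\mathcal E$ we have $\gamma>1/5$, so $1+5\gamma\le10\gamma$. By (P3),
$$\|\nabla F\|_F^2\ge r\|M_W^{-1/2}\nabla F\|_F^2\ge r\big(\tfrac78\big)^2\mu^2q\gamma^2\ge\tfrac34r\mu^2q\gamma^2>0.\tag{15}$$
Thus every stationary point in $\mathcal S_J$ lies in $\mathcal E$.

On the convex set $\mathcal E$, Lemma 2(a) and (P4) show that $F$ is strongly convex with modulus $r\mu\ge\lambda$. So the stationary point $W_\eta$ is unique, it is the only minimizer on $\mathcal S_J$, and the claimed inequality holds on $\mathcal E$.

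On $\mathcal S_J\setminus\mathcal E$, use Lemma 2(c), (P2) and $C(W_\eta)\ge C^*$:
$$F(W)-F(W_\eta)\le\tfrac14q\|\Sigma_*\|\gamma^2+\frac{q\mu(2+2\gamma)}{500}\le\tfrac38q\|\Sigma_*\|\gamma^2 .$$
The last step uses $2+2\gamma\le60\gamma^2$ and $\mu\le\|\Sigma_*\|$. Together with (15), this proves (i).

**Proof of (ii).** By (P1), every point of $\mathcal S_J$ with $F\le F(W_0)$ has $C<J/2$. Let $W$ be such a point. Let $t$ be the largest number in $[0,\beta]$ for which the segment from $W$ to $W-t\nabla F(W)$ lies in $\mathcal S_J$. By (P5) and Condition 1,
$$F(W-t\nabla F(W))\le F(W)-\tfrac t2\|\nabla F(W)\|_F^2 .$$
The endpoint therefore has $C<J/2$ and is interior to $\mathcal S_J$, which forces $t=\beta$. By induction, all iterates lie in $\mathcal S_J$ and
$$F(W_{j+1})\le F(W_j)-\tfrac\beta2\|\nabla F(W_j)\|_F^2 .$$
As in Polyak's argument [18], part (i) turns this into the rate for $F$. The same inequality, with $F(W_{j+1})\ge F(W_\eta)$, gives the rate for $\nabla F$. The step lengths are then summable, so $W_j$ converges to a stationary point in $\mathcal S_J$, which must be $W_\eta$.

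**Proof of (iii).** Let $W\in\mathcal A_\eta$, $T=T_W$, $s=\mathrm{tr}\,\Sigma_W$ and $\varrho=\kappa\|R\|$. For a fixed task $i$ write
$$c=C_i(W),\quad q_i=\sigma_{\min}(Q_i),\quad Y=-\eta\nabla C_i(W),\quad y=\|Y\|,\quad U=W+Y,$$
and let $O=[Q_i^{1/2};-R_i^{1/2}W]$. Then $\mu\le s\le c/q_i$ and $by\le\mu q_i/(4c)$.

By (3), $\|T\|_\infty\le2s/\mu$ and $\|OT\|_\infty\le2\|O\Sigma_W\|/\mu\le2\sqrt{cs}/\mu$. Hence
$$\|TBY\|_\infty\le\tfrac12,\qquad\|OTBY\|_\infty\le\tfrac12\sqrt{q_i}.$$
As in Lemma 4, $U$ is stabilizing and $\mathrm{tr}\,\Sigma_U\le4s$. In particular $F(W)$ is defined.

Since $T-T_U=TBYT_U$, we get $\|O(T-T_U)\Sigma_0^{1/2}\|_2\le\frac12\sqrt{C_i(U)}$. Apply this to the top block of $O$, and then to all of $O$ using $W=U-Y$:
$$\mathrm{tr}(Q_i\Sigma_W)\le\tfrac94C_i(U),\qquad \sqrt c\le\tfrac32\sqrt{C_i(U)}+2y\sqrt{\varrho s}.\tag{16}$$

Now suppose that $F(W)\le F(W_\eta)$, so that $F(W)\le1.01\,C^*$. Averaging the first inequality in (16) gives $qs\le\frac94F(W)\le J$, that is, $s\le\mu h$. With $\theta=2^{-16}$, Condition 1 then yields $\eta\varrho s^2\le\theta\mu$ and $\eta\varrho s\le\theta$.

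Identity (5) for task $i$, whose $Z$ equals $OTB+[0;R_i^{1/2}]$, gives
$$\|\nabla C_i(W)\|_F\le2\sqrt{cs}\,\big(\sqrt\varrho+2b\sqrt{cs}/\mu\big).$$
Multiply by $\eta y$ and use the bound on $by$ to get $y^2\le2\eta y\sqrt{\varrho cs}+\eta sq_i$. It follows that $y^2\le4\eta^2\varrho cs+2\eta sq_i$, and so
$$4y^2\varrho s\le16\theta^2c+8\theta\mu q_i\le9\theta c .$$
The second inequality in (16) now gives $(1-\frac3{256})\sqrt c\le\frac32\sqrt{C_i(U)}$, so $c\le2.31\,C_i(U)$. Averaging yields $C(W)\le2.31\,F(W)<3C^*\le J$. Thus $W\in\mathcal S_J$, and (i) forces $W=W_\eta$. ∎

**Proof of Corollary 1.** The proofs of (i) and (ii) use $F$ only through the conclusions of Lemma 3. Let $\bar\eta$ be the largest inner step-size allowed by Condition 1.

The tuples $(W,\eta,(A_i,B_i)_i)$ for which all inner iterates are stabilizing form an open set, on which $F$ is smooth. By Lemma 3, this set contains the compact set on which $W\in\mathcal S_J$, $0\le\eta\le\bar\eta$, and $(A_i,B_i)=(A,B)$ for all $i$. Small changes in the dynamics therefore preserve stability. They also change $F$, $\nabla F$ and $\nabla^2F$ by uniformly small amounts.

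The right sides of (P1)–(P5) are bounded away from zero for $\|Y\|_F=1$, and Appendix C proves each bound with a strictly smaller constant. Hence all five persist when $\varepsilon_0$ is small. ∎

**Proof of Theorem 2.** Call a maximal run of iterations with constant $J_j=J$ a stage. A stage starts at a gain with $C=J/3$ and uses constant step-sizes that satisfy Condition 1 at level $J$. Theorem 1 applies to it, which gives stability.

Consider a stage with $J>9C^*$ and outer step-size $\beta$. After $k$ of its iterations, Theorem 1(ii) and (P1) give
$$C\le\frac{1.01}{0.99}\Big(C^*+\exp(-\beta\lambda k)\frac J3\Big).$$
The right side is below $J/6$ once $\beta\lambda k\ge2$. So the stage lasts at most $\lceil2/(\beta\lambda)\rceil\le768\,\Lambda(J)/\lambda$ iterations.

Each new stage at least halves $J$, and so divides $\Lambda$ by at least four. The first index $j_0$ with $J_{j_0}\le9C^*$ is therefore at most $1024\,\Lambda(J_0)/\lambda$.

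For $j\ge j_0$ we have $\eta_j=\eta$ and $\beta_j\ge2^{-8}/\Lambda(9C^*)$. All later stages have the same minimizer $W_\eta$, namely the unique stationary point of $F$ in $\mathcal E$. Finally, $C(W_{j_0})\le3C^*$ and (P1) give $F(W_{j_0})-F(W_\eta)\le3C^*$. Applying Theorem 1(ii) to each remaining stage completes the proof. ∎

## Appendix E

**Proof of Theorem 3(a).** Take $A=0$ and $B=\Sigma_0=Q=R=1$. For $|w|<1$,
$$C(w)=\frac{1+w^2}{1-w^2},\qquad C'=w(C+1)^2,\qquad C''=(C+1)^2(2C-1).$$
For small $\varepsilon>0$ let $Q_i=R_i=k_i$, where
$$k_1=\kappa,\quad p_1=(1-\varepsilon)/\kappa,\quad p_2=1-p_1,\quad k_2=\varepsilon/p_2 .$$
Then $C_i=k_iC$, the mean cost is $C$, and $k_2\to0$ as $\varepsilon\to0$. Choose $w_0>0$ with $C(w_0)=c$, and set $\eta=1/(\kappa c^2(c+1))$. Then $\kappa\eta\Lambda(3c)=9(1+3c)/(1+c)\le27$.

The adapted gains are $u_i(w)=w\big(1-\eta k_i(C(w)+1)^2\big)$. At $w_0$ we have
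$$\eta\kappa(c+1)^2=\frac{c+1}{c^2}<1,\qquad \eta\kappa C''(w_0)=\frac{(c+1)(2c-1)}{c^2}>1 .$$
So both $u_i(w_0)$ lie in $(0,w_0)$, and $w_0$ is MAML-stabilizing. As $\varepsilon\to0$,
$$F'(w_0)\to\big(1-\eta\kappa C''(w_0)\big)\,C'(u_1(w_0))<0 .$$
Fix $\varepsilon$ such that $F'(w_0)<0$ and $k_2<k_1$.

Since $u_i(w)\to-\infty$ as $w\to1$, there is a first $\bar w\in(w_0,1)$ at which some $|u_i|=1$, and $F\to\infty$ there. Hence $F'$ has a first zero $\hat w$ in $(w_0,\bar w)$. For small $\beta$, the map $w\mapsto w-\beta F'(w)$ is increasing on $[w_0,\hat w]$ and fixes $\hat w$, so the iterates increase to $\hat w$.

Because $k_1\ne k_2$ and $\hat w\ne0$, the two adapted gains at $\hat w$ cannot both be zero. Therefore $F(\hat w)>1=F(0)=F(W^*)$.

**Proof of (b).** Take $A=\mathrm{diag}(1,0)$, $B=[\,0\ \ I_2\,]\in\mathbb R^{2\times3}$ and $\Sigma_0=I$. Use two equally weighted tasks with
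$$Q_\pm=\mathrm{diag}(k,1),\qquad R_\pm=\begin{pmatrix}l&\pm\sqrt{lk}/2&0\\ \pm\sqrt{lk}/2&k&0\\0&0&1\end{pmatrix},\qquad \eta=\frac\varepsilon l .$$
Then $\kappa=3/2$. We will choose $\varepsilon$ small, then $k$ large, and then $l\ge k$ large.

Let $w_0,w_1,w_2$ be the rows of $W$. The matrix $\Sigma=\Sigma_W$ depends only on $\tilde W=[w_1;w_2]$, and
$$C_\pm(W)=\tilde C(\tilde W)+l\,w_0\Sigma w_0^T\pm\sqrt{lk}\,w_0\Sigma w_1^T .$$
Here $\tilde C$ is the LQR cost of $(A,I_2)$ with both weights equal to $\mathrm{diag}(k,1)$.

On $\{w_0=0\}$ the adapted gain has first row $\mp\eta\sqrt{lk}\,w_1\Sigma$ and remaining rows $\tilde W^+=\tilde W-\eta\nabla\tilde C$. Writing $\Sigma^+$ for its state correlation matrix, we have on this subspace
$$F=\tilde C(\tilde W^+)-\varepsilon k\,w_1\Sigma\Sigma^+(w_1^+)^T+\varepsilon^2k\,w_1\Sigma\Sigma^+\Sigma w_1^T .$$
As $l\to\infty$, this converges locally uniformly, with all derivatives, to
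$$F_\infty=\tilde C-\varepsilon k\,w_1\Sigma^2w_1^T+\varepsilon^2k\,w_1\Sigma^3w_1^T .$$

Consider $\tilde W=\begin{pmatrix}w&0\\y&v\end{pmatrix}$, and put $\varphi=1-w$ and $s=1/(1-\varphi^2)$. On the plane $\Pi=\{w_0=0,\ \tilde W\text{ diagonal}\}$,
$$F_\infty=k\big[(1+w^2)s-\varepsilon w^2s^2+\varepsilon^2w^2s^3\big]+\frac{1+v^2}{1-v^2}.$$
For $\varepsilon=0$ the bracket has a nondegenerate minimum at $w^\circ=(\sqrt5-1)/2$. For small $\varepsilon$ it therefore has a nondegenerate local minimum at a nearby $w_\varepsilon\in(0,1)$, which does not depend on $k$.

At $v=0$ we have $\Sigma_{11}=s$, $\Sigma_{12}=-\varphi ys$ and $\Sigma_{22}=1+y^2s$. The coefficient of $y^2$ in $F_\infty$ is then
$$2s-\varepsilon k\,w^2\varphi^2s^2\big(1-\varepsilon(2s+1)\big),$$
which is negative at $w=w_\varepsilon$ when $k$ is large. By the implicit function theorem, for large $l$ the restriction of $F$ to $\Pi$ has a nondegenerate local minimizer $\hat W$ near $(w,v)=(w_\varepsilon,0)$, and $\partial_y^2F(\hat W)<0$.

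The objective $F$ is invariant under two orthogonal maps. One is $w_0\mapsto-w_0$, which swaps the tasks. The other is $W\mapsto\mathrm{diag}(1,1,-1)\,W\,\mathrm{diag}(1,-1)$. Their common fixed set is $\Pi$, so $\nabla F$ is tangent to $\Pi$ at points of $\Pi$. Hence $\hat W$ is stationary for $F$. For small $\beta$, Algorithm 1 converges to it from all nearby points of $\Pi$.

It remains to check (2). Fix a closed ball in $\mathcal S$ about the point $(w,v)=(w^\circ,0)$ of $\Pi$. Since $\delta_\pm\le1/(4k)$, our parameter choices put the ball of radius $\delta_\pm$ about $\hat W$ inside it.

The costs are linear in $(Q_\pm,R_\pm)$, whose entries are at most $l$ in absolute value. So $\eta\|\nabla^2C_\pm\|$, $\eta\ell_\pm$ and $\eta\rho_\pm$ are $\mathcal O(\varepsilon)$, uniformly in $k$ and $l$. As $l\to\infty$, we have $\eta\|\nabla C_\pm(\hat W)\|\to0$, while $\delta_\pm(\hat W)$ has a positive limit. Thus (2) holds with $\alpha=1/2$.

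**Proof of (c).** Take $A=B=\Sigma_0=1$ and equally weighted tasks $(Q_1,R_1)=(2,4)$ and $(Q_2,R_2)=(1,12)$. On $\mathcal S=(0,2)$,
$$C_i(w)=\frac{Q_i+R_iw^2}{w(2-w)},\qquad C_i'(w)=-\frac{Q_i}{2w^2}+\mathcal O(1)\quad(w\to0).$$
At $w=\sqrt{2\eta}$, the adapted gains tend to $1/2$ and $1/4$ as $\eta\to0$. So this gain is MAML-stabilizing for small $\eta$, and
$$F(\sqrt{2\eta})\to\tfrac12\big(C_1(\tfrac12)+C_2(\tfrac14)\big)=4 .$$
On the other hand, $C(w)>4.25$ on $\mathcal S$, because $12.25w^2-8.5w+1.5$ has negative discriminant. By (P1), $F(W_\eta)\ge0.99\,C^*>4.2$. ∎
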